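# A/B Testing via an Optimally Ordered Two-armed Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

The two-armed bandit (TAB) statistic for A/B testing depends on the order of the subjects. Zhang et al. (2025) optimize the arms and then average over random orders. We ask what happens when the order is optimized too. Against local alternatives, the best of all adaptive choices of order and arms is a single sort by an explicit index, with the least informative subjects first. For a shift with normal scale mixture noise, the rule is always *largest residual first*, whatever the mixture, effect size or level. Random orders cannot improve on a one-sided $z$-test of the same size. The sorted test can, and we give an exact criterion for it to do so at every effect size. Although it multiplies the rewards only by $\pm1$, its efficiency rises with the target power to the full Fisher information bound. Against light-tailed fixed alternatives, an index sort attains the best Type II error exponent of any test of no effect.

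## 1 Introduction

**Background and Motivation.** A TAB test adds the estimated individual treatment effects one at a time, multiplying each by the sign of the running total [4, 5]. Zhang et al. [20] give it a weighted mean term (WTAB). Since the outcome depends on the order of the subjects, they also combine $p$-values over random permutations (PWTAB). Wang et al. [18] use the same device. These works prove optimality over the arms and treat the order as a nuisance.

**Goal.** The hypotheses of [20] are
$$\mathcal H_0:\mu\le0,\qquad \mathcal H_1:\mu>0,\qquad \mu=\mathbb E(Y^{(1)}-Y^{(0)}).$$
We let the agent choose the next *subject* as well as the next arm. Which policy maximizes the probability of rejection, and how much is the order worth? To our knowledge, this has not been asked.

**Challenge.**

- **Adaptive orders.** The next subject may depend on all earlier rewards. The state of the control problem therefore includes the whole set of unused subjects.
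- **Unit stakes.** Efficient tests downweight noisy observations, whereas the bandit must use every reward at full size.

**Contributions.**

- **Methodologically**, we replace the permutations by one sort. For a shift with normal, Student, Laplace, logistic or contaminated normal noise of finite variance, the same tuning-free sort is optimal. Without ties, the resulting $p$-value involves no lottery.
- **Theoretically**, we solve the joint problem over orders and arms (Theorem 4.2). The optimal order closes the gap between the $z$-test and the likelihood ratio test, both in the high-power limit (Theorem 4.4) and in the error exponent (Theorem 4.5). PWTAB closes none of this gap (Proposition 4.3 and Theorem 4.5).

Any gain over the $z$-test needs more structure than a restriction on the mean alone. Theorem 4.1 and Remark 4.7 specify which null laws are covered.

## 2 Preliminaries and Related Work

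### 2.1 A/B testing and blinded data

We observe i.i.d. triples $(X_i,Y_i,A_i)$ with $\mathbb P(A=1\mid X)=1/2$, as in the simulations of [20]. For fixed outcome regressions $m_0,m_1$, put
$$\xi_i=2A_i-1,\qquad O_i=(X_i,Y_i),\qquad r_i=Y_i-m(X_i),\qquad m=(m_0+m_1)/2 .$$
Substitution shows that the doubly robust reward of [20] is $\widehat\mu_i=2\xi_ir_i$. Its size is therefore known before the assignment is revealed. We assume $r\neq0$ almost surely and write
$$a_i=r_i/\|r\|,\qquad \|r\|^2=\sum_i r_i^2,\qquad \rho_n=\max_i|a_i| .$$

Let $\mathcal G$ be generated by the *blinded data* $O_1,\dots,O_n$ and by independent auxiliary randomness, including uniform variables $U_i$. Given $\mathcal G$, the $\xi_i$ are independent with means $b(O_i)$, where $b(O)=\mathbb E(\xi\mid O)$. Throughout, $c=z_{1-\alpha/2}$, $z=z_{1-\alpha}$, $N$ is standard normal, $B$ is standard Brownian motion, and $\operatorname{sgn}0=1$.

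**Earlier work.** Three lines of research are closest to ours.

1. **Masked assignments.** We borrow the protocol of revealing assignments in an adaptive order from Duan, Ramdas and Wasserman [7]. They use variable bets and recommend playing the most informative subjects first. Zhang and Gao [19] rank subjects from masked data to choose an inference sample.
2. **Heavy tails.** Athey et al. [1] attain the information bound in shift models by estimating the score. Howard and Pimentel [10] scan signed-rank sums ordered by magnitude.
3. **Supremum tests.** Tests of Kolmogorov–Smirnov type can have optimal Type II error exponents [13]. Concave majorants govern Brownian non-crossing probabilities under a large trend [3], an idea we use in Theorem 4.4(iii).

**Note.** None of these works optimizes the order of the TAB process. We do not claim to improve on an efficient score test, which attains the local power envelope.

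### 2.2 Two-armed bandit framework

At step $k$, a *joint policy* chooses an unused subject $\pi_k$ and an arm $\vartheta_k\in\{-1,1\}$. Both choices are measurable with respect to $\mathcal F_{k-1}=\sigma(\mathcal G,\xi_{\pi_1},\dots,\xi_{\pi_{k-1}})$. The statistic is
$$T_0=0,\qquad T_k=T_{k-1}+\vartheta_k\,\xi_{\pi_k}a_{\pi_k},$$
and the test rejects when $|T_n|>c$. A random order with $\vartheta_k=\operatorname{sgn}T_{k-1}$ gives the TAB test, apart from its mean term and the centering of its variance estimate. Our statements about WTAB and PWTAB retain both features.

The following elementary lemma relates $T_n$ to Page's cumulative sum statistic [14].

**Lemma 2.1.** *For any real sequence $T_0=0,T_1,\dots,T_n$, let $x_k=\operatorname{sgn}(T_{k-1})(T_k-T_{k-1})$. Then*
$$M:=\max_{0\le j\le n}\sum_{k>j}x_k=\max_{0\le w_1\le\dots\le w_n\le1}\sum_k w_kx_k,\qquad M\le|T_n|\le M+\max_k|x_k| .$$

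**Remark 2.2.** The bandit thus maximizes implicitly over all weights that increase along the order of play. If the efficient weights increase along that order, the test can exploit them without computing them.

## 3 Method

### 3.1 Sorted two-armed bandit process

A *sorted policy* is specified by a real key $\kappa(O)$ and a direction $\eta(O)\in\{-1,1\}$. It plays the subjects in increasing order of the key, breaks ties by decreasing $U_i$, and uses
$$\vartheta_k=\eta(O_{\pi_k})\operatorname{sgn}T_{k-1}.$$
The random order has a constant key and $\eta=1$.

Suppose that the treatment has score $\xi g(O)$. The conditional mean of a reward is then locally proportional to $rg$, and its variance to $r^2$. The *index policy* sorts by the size of their ratio:
$$\kappa=|g/r|,\qquad \eta=\operatorname{sgn}(rg).$$

### 3.2 Largest-first TAB

The *shift model* is $Y=m(X)+\xi\delta+\varepsilon$, where $\varepsilon$ has density $f$ and is independent of $(X,\xi)$. Here $\mu=2\delta$ and $g=\psi(r)$, with $\psi=-f'/f$. For scale mixtures of centered normals, $\psi(x)/x$ is nonincreasing in $|x|$, a fact familiar from reweighted least squares [6]. The index order is then known even though $f$ is not.

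**Algorithm 1: Largest-first TAB (LTAB)**

1. Relabel the subjects so that $|r_1|\ge\dots\ge|r_n|$, and set $T=0$.
2. For $k=1,\dots,n$, replace $T$ by $|T+\xi_ka_k|$.
3. Return the $p$-value $2\Phi(-T)$.

## 4 Theoretical Properties

We begin with validity in finite samples.

**Theorem 4.1 (Type I error).**

(i) *If $\xi$ is independent of $O$, then under every joint policy the law of $T_n$ given $\mathcal G$ is that of $\sum_i a_i\xi_i'$, with independent fair signs $\xi_i'$.*

(ii) *If a sorted policy satisfies $\eta rb\le0$ almost surely, then $\mathbb P(|T_n|>c\mid\mathcal G)\le\alpha+2\rho_n$.*

Part (i) gives one exact reference distribution for all policies. In part (ii), $\rho_n\to0$ almost surely when $\mathbb Er^2<\infty$. We next consider minor effects.

**Assumption 1 (Local alternatives).** *Under $P_0$, $\xi$ is independent of $O$. The moments $\sigma^2=\mathbb E_0r^2$ and $J=\mathbb E_0g(O)^2$ are finite and positive. For $h>0$, the law $P_{n,h}$ of the sample satisfies*
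$$\log\frac{dP_{n,h}}{dP_0^n}=\frac h{\sqrt n}\sum_i\xi_ig(O_i)-\frac{h^2J}2+o_{P_0}(1).$$

Put $\gamma=\mathbb E_0(rg)/\sigma$. The one-sided $z$-test has limiting power $\Phi(h\gamma-z)$, and the Neyman–Pearson envelope is $\Phi(h\sqrt J-z)$. The shift model with $\delta=h/\sqrt n$ satisfies Assumption 1 if $f$ has finite variance and finite Fisher information $I(f)$ [12, §12.2]. In that model $J=I(f)$, and integration by parts gives $\gamma=1/\sigma$.

Let $\nu$ be the null law of $(O,U)$ reweighted by $r^2/\sigma^2$. The *ranking* of a sorted policy is
$$S=\nu(\kappa>y)+U\,\nu(\kappa=y)\quad\text{evaluated at } y=\kappa(O).$$
It is uniform under $\nu$, and the subjects are played in decreasing order of $S$. Define the *drift curve* and its power function by
$$\Lambda(t)=\frac1\sigma\,\mathbb E_0\big[\eta rg\,\mathbb I(S\le t)\big],\qquad \beta_\Lambda(h)=\mathbb P\Big(\max_{0\le t\le1}\{B_t+h\Lambda(t)\}>c\Big).$$
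Then
$$\Lambda'(t)=\sigma\,\mathbb E_\nu(\eta g/r\mid S=t),\qquad \|\Lambda'\|_2^2\le J, \tag{1}$$
where the bound is Jensen's inequality.

Call the policy *aligned* if $\eta rg\ge0$ and $|g/r|$ is a nonincreasing function of $S$, almost surely. The index policy is aligned. All aligned policies have the same curve $\Lambda^*$, whose derivative is the nonincreasing rearrangement of $\sigma|g/r|$ under $\nu$. In particular, $\|\Lambda^{*\prime}\|_2^2=J$.

**Theorem 4.2 (Optimal order).** *Let Assumption 1 hold, and fix $h>0$ and $\alpha\in(0,1)$.*

(i) *Under a sorted policy, $|T_n|$ converges in law to $\max_t\{B_t+h\Lambda(t)\}$, and the power converges to $\beta_\Lambda(h)$.*

(ii) *The optimal power satisfies*
$$\lim_{n\to\infty}\ \sup_{\text{joint policies}}P_{n,h}(|T_n|>c)=\beta_{\Lambda^*}(h).$$
*A sorted policy attains this limit if and only if it is aligned.*

(iii) *Suppose one sequence of joint policies attains the optimum for two alternatives $(g,h)$ and $(\tilde g,\tilde h)$ to the same $P_0$. Then $|g/r|$ and $|\tilde g/r|$ are nonincreasing functions of a common ranking.*

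Part (ii) shows that adapting the order to earlier rewards gains nothing in the limit. By part (iii), such adaptation cannot replace knowledge of the ranking either. Averaging over random orders is subject to a different ceiling.

**Proposition 4.3 (Random orders).** *Consider PWTAB [20] with a fixed number of permutations and a weight $\lambda$ for which $\lambda\widehat\sigma/((1-\lambda)\sqrt n)$ converges in probability to a finite constant. This covers WTAB, fixed $\lambda$, and the threshold rule of [20]. Under Assumption 1 with $\gamma>0$, the rejection probability has a limit $p(h)$, and*
$$p(h)\le\Phi\big(\Phi^{-1}(p(0))+h\gamma\big).$$
*The right side is the power of the $z$-test with the same limiting size.*

To measure the value of an order, define $e(h)$ by $\beta_\Lambda(h)=\Phi(h\,e(h)-z)$. When $\gamma$ and $e(h)$ are positive, the $z$-test needs $(e(h)/\gamma)^2$ times as many subjects to reach the same power. We call this ratio the *efficiency*.

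**Theorem 4.4 (Efficiency).** *Consider a sorted policy with $\max\Lambda>0$.*

(i) *The function $e$ is nondecreasing on $(0,\infty)$.*

(ii) *Its initial value is*
$$e(0+)=\frac{2\phi(c)}{\phi(z)}\ \mathbb E\,\Lambda\Big(\frac{c^2}{c^2+N^2}\Big).$$
*The test is at least as powerful as the $z$-test at every $h>0$ if and only if $e(0+)\ge\gamma$.*

(iii) *As $h\to\infty$, $e(h)\to\|w\|_2$, where $w$ is the projection of $\Lambda'$ onto the nonnegative nonincreasing functions in $L^2[0,1]$. For an aligned policy, this limit is the envelope value $\sqrt J$.*

The recovery of full information persists when the effect does not shrink with $n$.

**Assumption 2 (Fixed alternative).** *Under $P$, $|b|<1$ almost surely and $\mathbb Ee^{t|r|}<\infty$ for all $t$.*

Put
$$\ell=\operatorname{artanh}b,\qquad \mathcal E=-\log\mathbb E\sqrt{1-b^2},\qquad \mathcal E_0=-\log\min_t\mathbb Ee^{-t\xi r}.$$

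**Theorem 4.5 (Optimal error exponent).** *Let Assumption 2 hold.*

(i) *Any sequence of tests with asymptotic level $\alpha$ under each law making $\xi$ independent of $O$ satisfies $\liminf n^{-1}\log P^n(\text{accept})\ge-\mathcal E$.*

(ii) *A sorted policy with $\eta r\ell\ge0$ that plays the subjects in nondecreasing order of $|\ell/r|$ satisfies $\lim n^{-1}\log P^n(|T_n|\le c)=-\mathcal E$.*

(iii) *The $z$-test and the tests in Proposition 4.3 satisfy $\liminf n^{-1}\log P^n(\text{accept})\ge-\mathcal E_0$. Moreover, $\mathcal E_0<\mathcal E$ unless $\ell$ is almost surely a constant multiple of $r$.*

In general the optimal order depends on the alternative. For the following nonparametric family, one order serves throughout.

**Corollary 4.6.** *In the shift model, let $f$ be any scale mixture of centered normals with finite variance and finite Fisher information.*

(i) *LTAB has conditional Type I error at most $\alpha+2\rho_n$ for every $\mu\le0$.*

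(ii) *LTAB attains the optimal local power among all joint policies, for every $h$ and $\alpha$. It is strictly more powerful than the random order unless $f$ is normal. Its efficiency increases to $\sigma^2I(f)$ as $h\to\infty$.*

(iii) *If the mixing scale is bounded away from $0$ and $\infty$, then LTAB attains the exponent $\mathcal E$ for every sufficiently small fixed $\mu>0$. In this case $\mathcal E>\mathcal E_0$ unless $f$ is normal.*

**Remark 4.7.** LTAB does not control the error under every law with $\mu\le0$. A treatment that raises typical outcomes and lowers extreme ones may be declared effective although $\mu=0$. Some such restriction is unavoidable, because with correct outcome regressions the $z$-test is locally optimal for the unrestricted hypothesis [17, §25.6].

**Remark 4.8.** The function $m$ may be fitted on the blinded data, since its target is $\mathbb E(Y\mid X)$. Theorem 4.1(i) is unaffected, because its proof only requires the $a_i$ to be $\mathcal G$-measurable.

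## 5 Examples

The following values come from the formulas above with $\alpha=0.05$. They are not simulation results.

**Random order.** Here $\Lambda(t)=\gamma t$ for every noise law. Since $\mathbb E[c^2/(c^2+N^2)]=c\Phi(-c)/\phi(c)$, the efficiency rises from $(c\alpha/\phi(z))^2\approx0.903$ to $1$.

**Student noise with four degrees of freedom.** Here $\sigma^2=2$ and $\psi(r)/r=\frac54(1-y)$, where $y=r^2/(4+r^2)$. Under $\nu$, $y$ has density $\frac32\sqrt y$. Thus LTAB has $S=y^{3/2}$, and
$$\Lambda(t)/\gamma=\tfrac12(5t-3t^{5/3})\ge1-(1-t)^2,$$
because $1+2t\ge3t^{2/3}$. Using $N^4/(c^2+N^2)^2\le N^2/(4c^2)$ gives
$$\frac{e(0+)}\gamma\ge\frac{2\phi(c)}{\phi(z)}\Big(1-\frac1{4c^2}\Big)>1.059 .$$
LTAB therefore beats the one-sided $z$-test at **every** $h>0$. Its efficiency always exceeds $1.12$ and rises to $10/7$.

**Rare large outcomes.** Let $f$ be the density of $(1-q)\mathcal N(0,1)+q\,\mathcal N(0,q^{-2})$, and let $q\to0$. For fixed $u$, the variance share $t=\nu(|r|\le u)$ tends to $0$, while
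$$\Lambda(t)/\gamma=P_0(|r|\le u)-2uf(u).$$
Taking $u$ large shows that $\Lambda/\gamma\to1$ on $(0,1]$. For fixed $h\gamma$, the power of LTAB then tends to $\mathbb P(|N|+h\gamma>c)$. Its efficiency at 80% power tends to
$$\Big(\frac{z+z_{0.8}}{c-z_{0.6}}\Big)^2\approx2.12 .$$
This is the supremum over all normal scale mixtures, since $\Lambda\le\gamma$ for each of them.

## 6 Conclusion and Future Works

The dependence of the TAB statistic on order lets it exploit information that the sample mean discards. Random permutations waste this ability, and an index sort uses it optimally. When the ranking is unknown, Theorem 4.2(iii) shows that some loss can be unavoidable. The exact minimax loss remains open, as does the optimal order under carryover effects.

## Appendix A: Asymptotic Distribution and Proofs

We use the reflection principle, the Cameron–Martin theorem and the full support of Wiener measure without further comment; see [11] for background.

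Write $g_i=g(O_i)$. Under $\widetilde P_n$, let the blinded data have their null law, and let the signs be conditionally independent with means $b_i=\tanh(hg_i/\sqrt n)$.

**Lemma A.1.** *The total variation distance between $P_{n,h}$ and $\widetilde P_n$ tends to zero. Both are mutually contiguous with $P_0^n$.*

*Proof.* We have
$$\log\frac{d\widetilde P_n}{dP_0^n}=\frac h{\sqrt n}\sum_i\xi_ig_i-\sum_i\log\cosh\frac{hg_i}{\sqrt n}.$$
Since $J<\infty$, $\max_i|g_i|/\sqrt n\to0$ almost surely, so the last sum tends to $h^2J/2$. The two likelihood ratios therefore differ by $o_{P_0}(1)$ and converge in law to a positive variable of mean one. This gives mutual contiguity.

Their expectations are at most one, so they tend to one by Fatou's lemma. Both sequences are thus uniformly integrable. Their difference tends to zero in $L^1$, and the singular parts have vanishing mass. ∎

We may therefore work under $\widetilde P_n$, uniformly over policies. For a joint policy, put
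$$t_j=\sum_{k>j}a_{\pi_k}^2,\quad u_k=\vartheta_k\operatorname{sgn}T_{k-1},\quad d_i=\frac{a_ig_i}{\sqrt n},\quad \Delta_k=u_ka_{\pi_k}(\xi_{\pi_k}-b_{\pi_k}).$$
Define functions on $[0,1]$ by linear interpolation of
$$B_n(t_j)=\sum_{k>j}\Delta_k,\qquad D_n(t_j)=\sum_{k>j}u_kd_{\pi_k},\qquad \bar D_n(t_j)=\sum_{k>j}|d_{\pi_k}| .$$

**Lemma A.2.** *The following hold for almost every sequence $(O_i,U_i)_{i\ge1}$. The error terms in (a) and (c) are uniform over policies and signs.*

(a) *$\rho_n\to0$, $\max_i|b_i|\to0$, and $|T_n|=\max(B_n+hD_n)+o(1)$.*

(b) *For a given sorted policy, $D_n\to\Lambda$ uniformly.*

(c) *$D_n\le\bar D_n\le\Lambda^*+o(1)$, and $|\bar D_n(s)-\bar D_n(t)|^2\le(J+o(1))|s-t|$.*

*Proof.* (a) The first two limits follow from finite second moments. By Cauchy–Schwarz, $\sum|d_i|\le(n^{-1}\sum g_i^2)^{1/2}$. The bound $|\tanh x-x|\le|x|^3$ then gives $\sum|a_ib_i-hd_i|\to0$. Apply Lemma 2.1 with $x_k=\Delta_k+u_ka_{\pi_k}b_{\pi_k}$.

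(b) The $S_i$ are almost surely distinct, so the sets $\{\pi_k:k>j\}$ are exactly the sets $\{i:S_i\le t\}$. By the strong law,
$$\sum_ia_i^2\,\mathbb I(S_i\le t)\to t,\qquad \sum_i\eta(O_i)d_i\,\mathbb I(S_i\le t)\to\Lambda(t)$$
for rational $t$. After separating positive and negative summands, these are monotone functions with continuous limits. The convergence is therefore uniform. Hence $\max_j|D_n(t_j)-\Lambda(t_j)|\to0$, and the mesh $\rho_n^2$ tends to zero.

(c) The graph of $\bar D_n$ consists of segments of width $a_i^2$ and slope $|d_i|/a_i^2$. This slope is proportional to $|g_i/r_i|$. Such a graph is pointwise highest when the slopes decrease from left to right. That arrangement is $D_n$ for the index policy, which converges to $\Lambda^*$ by (b). Finally, $\int(\bar D_n')^2=n^{-1}\sum g_i^2$, and Cauchy–Schwarz gives the last bound. ∎

Parts (b) and (c) show that $\Lambda\le\Lambda^*$ for every sorted policy.

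**Lemma A.3.** *Fix $t\in(0,1]$ and any sequence of joint policies. Let $j_n=\min\{j:t_j\le t\}$. The conditional law of $B_n|_{[0,t]}$ given $\mathcal F_{j_n}$ converges weakly, in probability, to Wiener measure.*

*Proof.* We use the martingale invariance principle [9, Theorem 3.2] in the following form. Suppose martingale differences are bounded by constants tending to zero. Suppose also that their conditional variances, summed up to nondecreasing right-continuous stopping times $k_n(s)$, converge in probability to $s$. Then their partial sums up to $k_n(s)$ converge to Brownian motion.

Fix a sequence satisfying Lemma A.2(a), and for each $n$ fix any history up to step $j_n$. For $s\le t$, set
$$k_n(s)=\max\{j\in\{j_n,\dots,n\}:t_{j_n}-t_j\le s\}.$$
This is a stopping time because $\pi_{j+1}$ is $\mathcal F_j$-measurable.

Given the past, the unrevealed signs remain independent with means $b_i$. The $\Delta_k$ are therefore martingale differences, bounded by $2\rho_n$, with conditional variances $a_{\pi_k}^2(1-b_{\pi_k}^2)$. Over $j_n<k\le k_n(s)$, these variances sum to $s+o(1)$.

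Thus $W_n(s)=\sum_{j_n<k\le k_n(s)}\Delta_k$ converges to Brownian motion. Its asymptotic equicontinuity gives $B_n(s)=W_n(t)-W_n(t-s)+o_P(1)$ uniformly on $[0,t]$. The limit is again Brownian motion. Since the histories were arbitrary, the convergence is uniform over them. ∎

**Lemma A.4.** *Let the rewards $R_i$ satisfy $\max_i|R_i-\bar R|/(\sqrt n\widehat\sigma)\to0$ in probability, and let $Z_n=\sqrt n\bar R/\widehat\sigma$ converge in law to $Z=N+\omega$. The rejection probability of a test in Proposition 4.3 tends to $\mathbb E\chi(Z)$. Here $\chi:\mathbb R\to[0,1]$ does not depend on $\omega$, and $0<\mathbb E\chi(N)<1$.*

*Proof.* Let $\tau_n=\lambda\widehat\sigma/((1-\lambda)\sqrt n)\to\tau$. For each permutation, the increments in Lemma 2.1 are
$$x_k=\frac{R_{\pi_k}-\bar R}{\sqrt n\widehat\sigma}+\frac{(1+\tau_n)Z_n}n .$$
Consider numbers with sum zero, sum of squares tending to one, and largest absolute value tending to zero. Their randomly permuted partial sums converge to a Brownian bridge ([15]; [2, Theorem 24.1]).

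Apply this conditionally on the rewards. The absolute statistics converge jointly to
$$M_l=\max_t\{B_l^0(t)+Z't\},\qquad Z'=(1+\tau)Z,$$
where the bridges $B_l^0$ are independent of one another and of $Z$. Given $Z$, the $M_l$ are independent, with tail $e^{-2y(y-Z')}$ for $y>\max(Z',0)$.

The Cauchy combination is continuous and strictly increasing in each $M_l$, so its law has no atoms. Let $\chi(Z)$ be its conditional rejection probability. When $Z<0$, each $M_l$ has support $[0,\infty)$, so $0<\chi(Z)<1$. ∎

**Proof of Theorem 4.1.** (i) Condition on $\mathcal G$ and put $\xi'_{\pi_k}=\vartheta_k\xi_{\pi_k}$. From $\xi'$ one recovers $\xi_{\pi_1}$, then $(\pi_2,\vartheta_2)$, then $\xi_{\pi_2}$, and so on. The map $\xi\mapsto\xi'$ is thus a bijection of $\{-1,1\}^n$ and preserves the uniform law. Also $T_n=\sum a_i\xi_i'$.

(ii) Given $\mathcal G$, the $x_k$ are independent, take the values $\pm|a_{\pi_k}|$, and have nonpositive means. Couple them with independent symmetric variables $x_k'\ge x_k$ taking the same values. For $c\ge\rho_n$, Lemma 2.1 and Lévy's maximal inequality give
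$$\mathbb P(|T_n|>c\mid\mathcal G)\le2\,\mathbb P\Big(\sum_kx_k'>c-\rho_n\,\Big|\,\mathcal G\Big)\le2\Phi(\rho_n-c)+1.12\rho_n .$$
The second step uses the Berry–Esseen bound $0.56\sum|a_i|^3\le0.56\rho_n$ [16]. For $c<\rho_n$, the right side exceeds one. In both cases it is at most $\alpha+2\rho_n$, since $2\phi\le0.8$. ∎

**Proof of Theorem 4.2.** (i) Combine Lemma A.2(a,b) with Lemma A.3 at $t=1$. By (1) and the Cameron–Martin theorem, the limit has no atoms.

(ii) Choose policies whose power is within $1/n$ of the supremum. By Lemma A.2,
$$|T_n|\le\max(B_n+h\Lambda^*)+o_P(1).$$
Lemma A.3 bounds their limiting power by $\beta_{\Lambda^*}(h)$. Aligned policies attain this value by (i).

Now suppose a sorted policy has $\Lambda(s)<\Lambda^*(s)$ for some $s$. The set of paths with
$$\max(B+h\Lambda)<c<B_s+h\Lambda^*(s)$$
is open and nonempty, so it has positive probability. Since $\Lambda\le\Lambda^*$, we get $\beta_\Lambda(h)<\beta_{\Lambda^*}(h)$.

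An optimal sorted policy therefore has $\Lambda=\Lambda^*$. Equality then holds in Jensen's inequality in (1). This forces $\sigma\eta g/r=\Lambda^{*\prime}(S)$ almost surely, so the policy is aligned.

(iii) We first show that any sequence of policies attaining the optimum satisfies
$$\bar D_n(t)\to\Lambda^*(t)\quad\text{in probability, for each }t\in(0,1). \tag{2}$$
If not, Lemma A.2(c) yields $\zeta>0$ and a subsequence on which the events
$$E_n=\{\bar D_n(t)<\Lambda^*(t)-2\zeta\}\in\mathcal F_{j_n}$$
have probability at least $\zeta$. By the continuity bound in the same lemma, there is $t'\in(0,t)$ such that $D_n\le\Lambda^*-\zeta$ on $[t',t]$ whenever $E_n$ occurs, outside an event of vanishing probability.

Pass to a further subsequence on which $(B_n,\mathbb I_{E_n})$ converges in law to $(B,I)$. Then $\mathbb P(I=1)\ge\zeta$. The increments of $B_n$ on $[t,1]$ are $\mathcal F_{j_n}$-measurable. By Lemma A.3, $B|_{[0,t]}$ is therefore independent of the pair $\big(I,(B_s-B_t)_{s\ge t}\big)$.

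Let $M_{\rm in}$ and $M_{\rm out}$ be the maxima of $B+h\Lambda^*$ over $[t',t]$ and over $[0,t']\cup[t,1]$. The limiting power is at most
$$\mathbb P\big(\max\{M_{\rm out},M_{\rm in}-h\zeta I\}\ge c\big)\le\beta_{\Lambda^*}(h)-\mathbb P\big(I=1,\ M_{\rm out}<c<M_{\rm in}<c+h\zeta\big).$$
Given the increments after $t$, the last three inequalities define an open set of paths on $[0,t]$. This set is nonempty: a path can stay below $c$ until $t'$, peak just above $c$, and then end sufficiently low at $t$. The subtracted probability is thus positive. This contradicts optimality and proves (2).

By contiguity, (2) holds under $P_0^n$ for both $g$ and $\tilde g$. Put $\bar g=|g|+|\tilde g|$. The two functions $\bar D_n$ add up to the one for $\bar g$. Indicating the score by a subscript, Lemma A.2(c) gives
$$\Lambda^*_g+\Lambda^*_{\tilde g}\le\Lambda^*_{\bar g}.$$

Sort by the key $\bar g/|r|$. Let $\Lambda_g$ and $\Lambda_{\tilde g}$ be the resulting drift curves with directions $\operatorname{sgn}(rg)$ and $\operatorname{sgn}(r\tilde g)$. They sum to $\Lambda^*_{\bar g}$, while $\Lambda_g\le\Lambda_g^*$ and $\Lambda_{\tilde g}\le\Lambda^*_{\tilde g}$. Both inequalities must be equalities. By (ii), both policies are aligned, and they share one ranking. ∎

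**Proof of Proposition 4.3.** Take $R_i=2\xi_ir_i$. Contiguity and Le Cam's third lemma verify the conditions of Lemma A.4 with $\omega=h\gamma$. Hence $p(h)=\mathbb E\chi(N+h\gamma)$. The Neyman–Pearson lemma for a normal mean gives the bound. ∎

**Proof of Theorem 4.4.** (i) Ehrhard's inequality [8] states that, for a nondegenerate Gaussian measure $G$ on $\mathbb R^d$, convex sets $C,C'$ and $0<\theta<1$,
$$\Phi^{-1}G(\theta C+(1-\theta)C')\ge\theta\,\Phi^{-1}G(C)+(1-\theta)\,\Phi^{-1}G(C').$$
Apply it to the law of $B$ on a dyadic grid and the convex sets $C_h=\{y:y+h\Lambda\le c\text{ on the grid}\}$. These satisfy $\theta C_h+(1-\theta)C_{h'}=C_{\theta h+(1-\theta)h'}$.

Refining the grid shows that $\Phi^{-1}(1-\beta_\Lambda(h))$ is concave. Thus $q(h)=\Phi^{-1}(\beta_\Lambda(h))$ is convex. Since $q(0)=-z$, its chord slope $e(h)$ is nondecreasing.

(ii) Differentiating the Cameron–Martin formula gives
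$$\beta_\Lambda'(0)=\mathbb E\Big[\mathbb I(\max B>c)\int_0^1\Lambda'\,dB\Big].$$
Let $\phi_s$ be the $\mathcal N(0,s)$ density. Before $B$ hits $c$, the conditional probability of crossing is $2\Phi((B_t-c)/\sqrt{1-t})$. Itô's formula therefore gives
$$\mathbb I(\max B>c)=\alpha+\int_0^1H_t\,dB_t,\qquad H_t=2\phi_{1-t}(c-B_t)\,\mathbb I\Big(\max_{s\le t}B_s<c\Big).$$
Use the reflection principle and the identity $\phi_{1-t}(y)\phi_t(c\mp y)=\phi(c)\,\phi_{t(1-t)}(y\mp c(1-t))$. They give
$$\mathbb EH_t=2\int_0^\infty\phi_{1-t}(y)\,[\phi_t(c-y)-\phi_t(c+y)]\,dy=2\phi(c)\,\mathbb P\Big(|N|<c\sqrt{\tfrac{1-t}t}\Big).$$
The last event is $\{t<c^2/(c^2+N^2)\}$. By Itô's isometry and Fubini's theorem,
$$\beta_\Lambda'(0)=\int_0^1\Lambda'(t)\,\mathbb EH_t\,dt=2\phi(c)\,\mathbb E\Lambda\Big(\frac{c^2}{c^2+N^2}\Big).$$
Finally, $e(0+)=q'(0)=\beta_\Lambda'(0)/\phi(z)$. The criterion follows from (i).

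(iii) The projection onto the cone satisfies $\langle\Lambda',w\rangle=\|w\|_2^2$, and $\langle\Lambda'-w,v\rangle\le0$ for every $v$ in the cone. Taking $v=\mathbb I_{[0,t]}$ gives $\Lambda(t)\le\int_0^tw$, so $w\ne0$.

Replacing $\Lambda$ by this majorant can only increase the power. The Neyman–Pearson lemma for the resulting Gaussian shift gives $e(h)\le\|w\|_2$.

For the reverse bound, let $v=\min(w,K)$. Almost everywhere, $v$ is a mixture of the functions $\mathbb I_{[0,t]}$ with total mass at most $K$. On the event $\max(B+h\Lambda)\le c$, we therefore have
$$\int_0^1 v\,dB+h\langle v,\Lambda'\rangle\le Kc .$$
It follows that $q(h)\ge(h\langle v,\Lambda'\rangle-Kc)/\|v\|_2$. Divide by $h$, let $h\to\infty$, and then let $K\to\infty$. For an aligned policy, $w=\Lambda^{*\prime}$, whose norm is $\sqrt J$. ∎

**Proof of Theorem 4.5.** For a function $y$ of $O$,
$$\mathbb E(e^{-\xi y}\mid O)=\cosh y-b\sinh y\ge\sqrt{1-b^2}, \tag{3}$$
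with equality exactly when $y=\ell$.

We also use the change of measure behind the Chernoff–Stein lemma. Suppose $\log(dQ/dP)$ is $Q$-integrable with mean $\mathcal K$, and $\liminf Q^n(E_n)>0$. Intersecting $E_n$ with $\{\log(dQ^n/dP^n)\le n(\mathcal K+\zeta)\}$, applying the law of large numbers and letting $\zeta\downarrow0$ gives
$$\liminf n^{-1}\log P^n(E_n)\ge-\mathcal K. \tag{4}$$

(i) Take $dQ/dP=e^{\mathcal E-\xi\ell}$. Since $(1+\xi b)e^{-\xi\ell}=\sqrt{1-b^2}$, the sign is fair and independent of $O$ under $Q$. The function $|\ell|\sqrt{1-b^2}$ is bounded, so $\ell$ is $Q$-integrable and $\mathcal K=\mathcal E$. Apply (4) to the acceptance events.

(ii) Under this $Q$, $r$ has finite variance. Theorem 4.1(ii) and (4) therefore give the lower bound.

For the upper bound, let $\ell_K=\operatorname{sgn}(\ell)\min(|\ell|,K|r|)$. The weights $|\ell_K|/(K|r|)$ lie in $[0,1]$ and are nondecreasing along the order of play. By Lemma 2.1, $|T_n|\le c$ implies, for every $L>0$,
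$$\sum_i\xi_i\ell_K(O_i)\le Kc\|r\|\le Kc\Big(L\sqrt n+\sum_i|r_i|\,\mathbb I(|r_i|>L)\Big).$$
Markov's inequality now yields
$$\limsup\frac1n\log P^n(|T_n|\le c)\le\log\mathbb E\exp\big\{-\xi\ell_K+Kc|r|\,\mathbb I(|r|>L)\big\}.$$
The integrand is dominated by $e^{K(1+c)|r|}$. As $L\to\infty$, the expectation tends to $\mathbb E(\cosh\ell_K-b\sinh\ell_K)$. This new integrand lies in $[0,1]$, because $\ell_K$ lies between $0$ and the minimizer $\ell$ of the convex function in (3). As $K\to\infty$, its expectation tends to $e^{-\mathcal E}$.

(iii) The variable $\xi r$ takes both signs, so the minimum defining $\mathcal E_0$ is attained at some $t^*$. Take $dQ/dP=e^{\mathcal E_0-t^*\xi r}$. Under $Q$, the rewards have mean zero and finite positive variance, and $\mathcal K=\mathcal E_0$.

By the central limit theorem and Lemma A.4, each of the tests accepts with a positive limiting $Q$-probability. Now apply (4). By (3), $\mathcal E_0\le\mathcal E$, with equality only if $\ell=t^*r$ almost surely. ∎

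**Proof of Corollary 4.6.** Write $f(x)=\int\sqrt s\,\phi(\sqrt s\,x)\,G(ds)$. For $x\ne0$, we have $\psi(x)=x\,v(x^2)$, where $v(y)$ is the mean of $s$ under the law proportional to $\sqrt s\,e^{-sy/2}G(ds)$. The derivative $v'(y)$ is minus half the variance of that law. Hence $v$ is positive and nonincreasing, and it is strictly decreasing unless $f$ is normal. In the shift model,
$$\ell(r)=\tfrac12\log\frac{f(r-\delta)}{f(r+\delta)} .$$

(i) The density $f$ is even and decreasing in $|x|$, so $rb\le0$ when $\delta\le0$. Apply Theorem 4.1(ii).

(ii) Since $g/r=v(r^2)$, LTAB is aligned. The random order has $S=U$ and is aligned only if $v$ is constant. Apply Theorems 4.2 and 4.4.

(iii) Assumption 2 holds. If $f$ is normal, then $\ell/r$ is a positive constant and Theorem 4.5(ii) applies.

Otherwise, $v$ is smooth at zero with $v'(0)<0$. Thus $\psi''(x)=6xv'(x^2)+4x^3v''(x^2)$ is negative for small $x>0$. Take $\delta>0$ small enough that $\psi$ is concave on $[0,2\delta]$. The function $\ell(r)/r$ is even, and for $r>0$,
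$$\frac{\ell(r)}r=\frac1{2r}\int_{|r-\delta|}^{r+\delta}\psi(x)\,dx>0 .$$
For $r\le\delta$, this is the average of $\psi$ over $[\delta-r,\delta+r]$, which is nonincreasing in $r$ by concavity. For $r\ge\delta$, it is $\delta$ times the average of $v$ over $[(r-\delta)^2,(r+\delta)^2]$. This average is strictly decreasing, because both endpoints increase.

LTAB therefore satisfies the condition of Theorem 4.5(ii), and $\ell/r$ is not constant. Theorem 4.5(iii) gives $\mathcal E>\mathcal E_0$. ∎

It remains to prove the deterministic lemma of Section 2.

**Proof of Lemma 2.1.** The admissible weight vectors are the convex combinations of the vectors $(\mathbb I(k>j))_{k\le n}$, for $0\le j\le n$. This gives the equality.

Next, $|T_k|=\big||T_{k-1}|+x_k\big|\ge|T_{k-1}|+x_k$. Summing over $k>j$ gives $|T_n|\ge M$.

Finally, let $j$ be the last index with $|T_{j-1}|+x_j<0$, or $j=0$ if there is none. Then $|T_j|\le\max_k|x_k|$, and
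$$|T_n|=|T_j|+\sum_{k>j}x_k\le\max_k|x_k|+M .\qquad∎$$
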